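# On the Trade-off Between Computation and Communication in Parallel Stochastic Non-Convex Optimization of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel SGD with $N$ workers and $T$ stochastic gradients per worker attains the non-convex rate $O(1/\sqrt{NT})$ with about $\sqrt{NT}$ communication rounds. We ask whether fewer rounds suffice when the dimension $m$ is fixed and each sample is used once. For every fixed $m\ge 18$ and every $N$ above a constant, we prove that this rate requires $\Omega(\sqrt{NT})$ rounds, even with additive isotropic Gaussian noise and arbitrary local updates. Under the P-L condition with condition number $\kappa$, linear speedup likewise requires $\Omega(\kappa)$ rounds.

We then quantify how much communication extra computation can save. Let $D=L\Delta/\epsilon^2$, assume the noise level is at least $\epsilon$, and allow $W$ times the gradient budget of SGD. We give an algorithm that, up to logarithmic factors in rounds and budget, finds an $\epsilon$-stationary point in
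$$D/A^3+\sqrt D/A$$
rounds, where $A=W^{1/(m+6)}\le\sqrt D$. For $m\ge18$ we prove the same expression as a lower bound with $A=W^{1/(m-17)}$, for all protocols whose speedup over serial SGD exceeds a constant times $A^8$. The exponents of $W$ in the two bounds agree up to $O(1/m^2)$.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^m} f(x)=\mathbb E_\zeta[F(x;\zeta)] \tag{1}$$
for a model of fixed size $m$, under the following assumption.

**Assumption 1.**

1. **Smoothness:** $\nabla f$ is $L$-Lipschitz and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.
2. **Stochastic gradients:** Each call to the stochastic first-order oracle (SFO) draws a fresh sample. It returns an unbiased estimate of $\nabla f$ at one point, with variance at most $\sigma^2$.

A *protocol* is any randomized algorithm that proceeds in rounds. At the start of a round, it uses the shared history to fix how many SFO calls each worker will make. A worker chooses each query point from the shared history and its own earlier replies. At the end of the round all information is shared, with no limit on message size. The output is a function of the final history.

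We write $R,Q,T\ge1$ for bounds on the number of rounds, the total number of calls, and the *parallel time*. The parallel time is the sum over rounds of the largest number of calls made by one worker. With $N$ equally loaded workers, $Q=NT$.

Parallel SGD (PSGD) achieves $\mathbb E\|\nabla f\|^2=O(1/\sqrt{NT})$, a linear speedup in $N$ (Dekel et al., 2012; Ghadimi & Lan, 2013). Much work has tried to keep this speedup while lowering $R$, for example through local updates (Stich, 2018; Yu et al., 2018; Spiridonoff et al., 2021). Yu & Jin (2019) use growing batch sizes. They obtain linear speedup with $O(\log T)$ rounds under the Polyak-Łojasiewicz (P-L) condition, where the hidden factor is the condition number, and with $O(\sqrt{NT}\log(T/N))$ rounds in general.

The lower bounds that accompany these results use a dimension that grows with the accuracy. This holds for SFO calls (Arjevani et al., 2023) and for communication rounds (Woodworth et al., 2021; Woodworth, 2021). Their oracles also reveal new coordinates through rare events. Such bounds do not cover a fixed model as $T\to\infty$, and low dimension can help. Gradient flows can be trapped geometrically (Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023), and Ou & Wang (2026) use trapping to improve on SGD under the P-L condition when $m\le3$.

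For exact oracles in fixed dimension, two extremes are understood. Zhou et al. (2025) study the number of queries needed with at most logarithmically many rounds. Two recent papers (arXiv:2612.39689; arXiv:2612.42959) show that the sequential query complexity of gradient descent is optimal in a sufficiently large fixed dimension. This leaves two questions. *Does linear speedup need $\sqrt{NT}$ rounds for a model of fixed size? How many rounds can additional stochastic gradients save?*

**Our Contributions:** For each fixed $m\ge18$ we prove one inequality relating $R$, $T$ and $Q$, valid even for additive Gaussian noise (Theorems 1 and 2). When $N$ exceeds a constant, it shows that linear speedup needs $\Omega(\kappa)$ rounds under the P-L condition and $\Omega(\sqrt{NT})$ rounds in general. Both algorithms of Yu & Jin (2019) are therefore optimal in communication up to their logarithmic factors.

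We also give an algorithm that converts computation into communication in any fixed dimension, when $\sigma\ge\epsilon$ (Theorem 3). Together, the bounds identify the exchange rate for highly parallel protocols, up to logarithmic factors. Multiplying the gradient budget by $W$ divides the number of rounds by $W^{3/m+O(1/m^2)}$. For very large $W$ the exponent falls to $1/m+O(1/m^2)$.

Throughout, $c,C>0$ depend only on $m$ and may change from line to line.

## 2. Minimization Under the P-L Condition

**Assumption 2.** For some $\mu>0$ and all $x$, $\ \frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$. We write $\kappa=L/\mu$.

All our lower bounds use the *Gaussian oracle* $\nabla f(x)+\mathcal N(0,\frac{\sigma^2}{m}I)$. It corresponds to the smooth losses $F(x;\zeta)=f(x)+\langle\zeta,x\rangle$.

### 2.1 A random P-L function

Write $x=(t,z)\in\mathbb R\times\mathbb R^{m-1}$ and call $t$ *time*. Our function has a valley along a random curve $z=\gamma(t)$, and the surrounding terrain drains backward in time. Smoothness forces a valley of depth $h$ to have width $\sqrt h$, so we enclose it in nested wells that keep it shallow relative to its surroundings. Hidden descent paths go back to Vavasis (1993), and recursive instances appear in arXiv:2612.42959.

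To obtain the exponent $3/m$, we split each innermost well into many independently moving *strands*. Only one strand leads onward. A protocol must either follow the valley to learn which one, or follow a large fraction of the strands at once. Both options are slow.

**Scales.** Fix an integer $A\ge A_0(m)$ and, for now, $D\ge400A^4$. Set
$$r_1=A^3,\quad r_2=A^4,\quad r_3=A^5,\quad r_{k+1}=r_k^{6/5}\ (k\ge3),$$
$$h_k=100\cdot2^k r_{k+1},\qquad w=30\sqrt{h_2}=600A^{5/2}.$$
For large $A_0$,
$$30\sqrt{h_{k+1}}\le r_k/100\quad(k\ge1),\qquad \sqrt{h_{k+1}}\le Cr_{k-1}\quad(k\ge2). \tag{2}$$
Let $\Lambda\ge2$ satisfy $2h_{\Lambda-1}\le D<2h_\Lambda$.

**The curve.** A *move of scale $r$* takes a point $a$ to a point $a'$, with $\|a'-a\|\le3r$, in time $5r$. It follows $a+(a'-a)(3s^2-2s^3)$ for $0\le s\le1$, so its speed is at most $1$ and its acceleration is at most $1/r$. A *rest* keeps the curve constant. An *$r$-offset* is a uniform point of the ball of radius $r$ in $\mathbb R^{m-1}$. All random choices are independent.

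Let $\{p_i\}$ be the points of $10w\,\mathbb Z^{m-1}$ of norm at most $r_1$. There are $\Theta(A^{(m-1)/2})$ of them. A *level-1 block* entered at the point $o$ has one strand $\gamma_i$ for each $i$, initially resting at $o+p_i$. It consists of the following steps.

1. A rest of length $10r_1$.
2. $A$ *inner moves* of $\gamma$, of scale $r_1$, each to $o$ plus a fresh $r_1$-offset.
3. A move of $\gamma$ of scale $r_1$ to $o+p_I+\theta$, where $I$ is uniform and $\theta$ is a $(w/2)$-offset. For the rest of the block, $\gamma=\gamma_I+\theta$.
4. A rest of length $2r_1$.
5. A simultaneous move of scale $A^{7/2}$ taking each strand to $o+\sqrt A\,p_i$.
6. $A$ simultaneous *strand moves* of scale $r_1$. The $j$-th takes strand $i$ to $o+\sqrt A\,p_i+\theta_{ij}$, where $\theta_{ij}$ is a fresh $r_1$-offset.
7. A rest of length $2r_1$.

The block has length between $10A^4$ and $11A^4$. Distinct strands are always at least $10w$ apart.

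For $k\ge2$, a *level-$k$ pair about $o$* is a level-$(k-1)$ block followed by a *level-$k$ move*. This is a move of scale $r_k$ to $o$ plus a fresh $r_k$-offset. A *level-$k$ block* entered at $o$ consists of a rest of length $10r_k$, a sequence of level-$k$ pairs about $o$, and a rest of length $2r_k$. We use as many pairs as keep its length at most $h_k$. The length is then at least $h_k/2$, and $\|\gamma-o\|\le2r_k$ throughout.

Set $\gamma=0$ for $t\le0$, fill $[0,D]$ with as many level-$\Lambda$ pairs about $0$ as fit, and keep $\gamma$ constant afterward. For $k\ge3$, sub-blocks cover all but a $2^{-k}$ fraction of a level-$k$ block. Hence the number $n$ of level-1 blocks satisfies
$$n\ge cD/A^4. \tag{3}$$

**The wells.** A *part* has a center $\pi(t)$, a radius $\varrho(t)\ge0$ and an interval $[t_-,t_+]$. Its *excess* is
$$e(x)=(\|z-\pi(t)\|-\varrho(t))_+^2+(t_--t)_+^2+(t-t_+)_+^2,$$
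and its *floor* is $\{e=0\}$. A level-$k$ block $b$ on $[t_0,t_1]$, entered at $o$, has the following parts.

- Its *trunk* has center $o$ and $t_-=t_0+r_k$. The radius is $0$ until $t_-$, rises to $3r_k$ by a move of scale $r_k$, and then stays constant. We take $t_+=t_1-r_k$ if $k\ge2$, and the midpoint of step 4 if $k=1$.
- If $k=1$, each strand is also a part, with center $\gamma_i$ and radius $w$. Its interval runs from the start of step 4 to $t_1-r_1$.

The floor of $b$ is the union of the floors of its parts. Define
$$B_0(x)=D+12\int_{-\infty}^t\Big(1-\frac{\operatorname{dist}(s,[0,3D])}{D}\Big)_+ds+\sqrt{1+\|z\|^2}+\frac{\|z\|^2}{D}.$$
Put $B_b(x)=h_k+B_0(x)-B_0(t_0,o)$. The *depth* of $b$ is the constant $d_b=B_{b'}-B_b$, where $b'$ is the parent of $b$. If $b$ has no parent, use $B_0$ in place of $B_{b'}$. With $\chi(u)=1-(1-u)_+^2$, let
$$B=B_0-\sum_b d_b\Big(1-\prod_{\text{parts of }b}\chi(e/d_b)\Big).$$
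The summand is the *well* of $b$.

**The function.** Let $\psi(u)=u$ for $u\le1$, $\psi(u)=u-(u-1)^2/2$ on $[1,2]$, and $\psi(u)=3/2$ for $u\ge2$. With $y=z-\gamma(t)$, define
$$f(x)=\Phi(t)+B(x)\,\psi\!\left(\frac{\|y\|^2}{B(x)}\right),\qquad \Phi(t)=\frac{(t-2D)^2}{2D}. \tag{4}$$
The *tube* is the set $\{\|y\|^2<2B\}$. Outside it, $f=\Phi+\frac32B$.

For $k<\Lambda$, call $t$ *$k$-deep* if it lies in a level-$k$ block but not in the first or last rest of that block. Every $t$ is $\Lambda$-deep.

**Lemma 1.**

(a) We have $B\ge1$ and $\|\nabla B\|\le C\sqrt B$, and $\nabla B$ is $C$-Lipschitz. Moreover, $B\le14h_k$ on the floor of a level-$k$ block, and $B\le52D\le104h_\Lambda$ when $\|z\|\le D$.

(b) If $t$ is $k$-deep and $x$ is in the tube, then $\|y\|\le15\sqrt{h_k}$.

*Proof.* (a) Direct computation gives $B_0\le52\max\{D,\|z\|^2/D\}$.

Let $Z_b$ be the cylinder over $[t_0,t_1]$ with center $o$ and radius $4r_k$, or radius $2A^{7/2}$ if $k=1$. It lies in $\{\|z\|\le D/8\}$, and in the floor of the parent's trunk if $b$ has a parent. On $Z_b$ we have $\partial_tB_0=12$ and $\|\nabla_zB_0\|\le2$, so $h_k/2\le B_b\le14h_k$. Evaluating $d_b$ at $(t_0,o)$ gives $h_k\le d_b\le104h_{k+1}$.

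By (2), the well of $b$ is supported in the interior of $Z_b$, and the factor of a strand differs from $1$ only within distance $2w$ of that strand. So at a point of $Z_b$ outside the cylinders of its sub-blocks,
$$B=B_b+d_b\prod\chi(e/d_b), \tag{5}$$
with at most two factors different from $1$. This gives the bounds on $B$.

Where $e<d_b$, we have $\|\nabla e\|\le C\sqrt e$ and $e\le d_b\chi(e/d_b)$. We also have $\|\nabla^2e\|\le C(1+\sqrt{d_b}/r_k)\le C$ almost everywhere. Differentiating (5) gives the derivative bounds.

(b) If $\|z\|>D$, then $\|y\|^2\ge\|z\|^2/4>2B_0$. So the tube lies in $\{\|z\|\le D\}$, and (a) gives the case $k=\Lambda$.

Now let $t$ be $k$-deep with $k<\Lambda$. It is also $(k+1)$-deep, so by downward induction $\|y\|\le15\sqrt{h_{k+1}}$. The ball of this radius about $\gamma(t)$ lies in the floor of the level-$k$ block. For $k=1$ the radius is $w/2$, and we use the trunk before step 4 and strand $I$ from then on. Hence $B\le14h_k$, which proves the claim. ∎

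**A simpler instance.** When $10^4A^2\le D<400A^4$ we use no wells, so $B=B_0$. Starting at time $0$, the curve makes $\lfloor D/(5r)\rfloor$ moves of scale $r=A\sqrt D$ to fresh $r$-offsets. We again define $f$ by (4). Its tube has radius at most $11\sqrt D$.

**Lemma 2.** In both instances, $f(0)=2D$ and $f^*=0$. There are constants $L_0,\mu_0>0$, depending only on $m$, such that $f$ is $L_0$-smooth and satisfies the P-L condition with modulus $\mu_0/D$.

*Proof.* The values of $f(0)$ and $f^*$ follow from (4). Put $u=\|y\|^2/B$, $\alpha=\psi'(u)$ and $\beta=\psi(u)-u\psi'(u)$. Then
$$\nabla f=\nabla\Phi+\alpha\nabla\|y\|^2+\beta\nabla B. \tag{6}$$
The weights are nonnegative, satisfy $\alpha+\beta\ge1$, and vary only for $1\le u\le2$.

*Smoothness.* For $1\le u\le2$ we have $\|\nabla u\|\le C/\sqrt B$, and the last two gradients in (6) have norm at most $C\sqrt B$. In the tube, $\|y\|\,\|\gamma''\|\le1$ by the bounds on its radius. So $\nabla f$ is locally Lipschitz with derivative bounded almost everywhere by a constant.

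*P-L inequality when $u\le1$.* Here $f=\frac D2\Phi'^2+\|y\|^2$ and $\nabla f=(\Phi'-2\langle y,\gamma'\rangle,\,2y)$. Thus $f\le2D\|\nabla f\|^2$.

*P-L inequality when $u>1$.* First let $t\in[-D,3D]$, so that $\Phi'\ge-3$. We find a direction in which $f$ increases at rate at least $1$.

On the floor of a trunk, the product in (5) and its gradient vanish, so there we ignore that block's strands. Say that $x$ is on the *side* of a part if $e<d_b$ and $\|z-\pi(t)\|>\varrho(t)$. This happens for at most one part. Let $\nu$ be the unit vector along $z-\pi(t)$ for that part, or along $y$ if there is none, and put $v=(1,6\nu)$.

By Lemma 1(b) and (2), the tube meets a side only during the first rest of a block, where $\pi=\gamma$. So $\alpha>0$ implies $\nu=y/\|y\|$, and then $\partial_v\|y\|^2\ge10\|y\|\ge4$.

Since $\|\pi'\|,|\varrho'|\le1$, every part with $e<d_b$ has $\partial_ve\ge0$ unless $t<t_-$. For a strand, that exception lies in the floor of its trunk. For a trunk, it gives $B\ge e\ge\|y\|^2$ by (5), contrary to $u>1$. Therefore $\partial_vB\ge\partial_vB_0$. We claim that $\partial_vB_0\ge4$.

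- If $t\ge0$ and $\|z\|\le D/8$, it is at least $12-6\cdot\frac54$.
- If $t\ge0$ and $\|z\|>D/8$, then $\langle z,\nu\rangle\ge0$, so it is at least $12$.
- If $t<0$, then $\nu=z/\|z\|$ and $\|z\|\ge1$, so it is at least $6/\sqrt2$.

By (6), $\partial_vf\ge1$, and so $\|\nabla f\|\ge1/7$.

For $t\notin[-D,3D]$ we have $|\partial_tf|\ge|t-2D|/D\ge1$. For $\|z\|>D$ we have $\|\nabla_zf\|\ge3\|z\|/D$. Hence, whenever $u>1$,
$$\|\nabla f\|^2\ge c\Big(1+\frac{(t-2D)^2+\|z\|^2}{D^2}\Big)\ge\frac{cf}{D}.\qquad∎$$

### 2.2 The lower bound

**Lemma 3.** Let $m\ge18$, $S>0$ and $W\ge1$. Let $A\ge A_0(m)$ be an integer with $A^{m-17}\ge W$, and let $D\ge10^4A^2$. Draw $f$ as above, and let the oracle return $\nabla f(x)+\mathcal N(0,SI)$. If a protocol with $Q\le WDS$ outputs $\hat x$ with $f(\hat x)<D/2$ with probability at least $1/2$, then
$$R+T\min\Big\{1,\frac{A^5}{S}\Big\}\ \ge\ c\Big(\frac{D}{A^3}+\frac{\sqrt D}{A}\Big). \tag{7}$$

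*Proof.* See Supplement 5.2. ∎

**Theorem 1.** Fix $m\ge18$ and $\Delta\ge5\epsilon$. Suppose that, with the Gaussian oracle, a protocol achieves $f(\hat x)-f^*\le\epsilon$ with probability at least $1/2$ for every $f$ on $\mathbb R^m$ satisfying Assumptions 1–2. Then (7) holds with
$$D=\kappa,\qquad S=\frac{\sigma^2}{\mu\epsilon},\qquad W=\max\Big\{1,\frac{Q}{DS}\Big\},\qquad A=W^{1/(m-17)}.$$

*Proof.* Let $f$ be our instance with parameter $D'$. For $\lambda>0$ set
$$\hat f(x)=\frac{L_0\lambda^2}{L}\,f\Big(\frac{Lx}{L_0\lambda}\Big). \tag{8}$$
This function is $L$-smooth, has P-L modulus $L\mu_0/(L_0D')$, and has initial gap $2D'L_0\lambda^2/L$. Its Gaussian oracle is equivalent to the oracle of Lemma 3 with $S'=\sigma^2/(m\lambda^2)$.

Choose $D'=\mu_0\kappa/L_0$ and $\lambda^2=5\mu\epsilon/(2\mu_0)$. The modulus is then $\mu$ and the gap is $5\epsilon$, so success implies $f<D'/2$. Since $D'=\Theta(D)$ and $S'=\Theta(S)$, Lemma 3 applies with $W'=CW$ and an integer $A'=\Theta(A)$. If $D'<10^4A'^2$, then (7) follows from $R\ge1$. ∎

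**Corollary 1.** Fix $m\ge18$ and $C_0\ge1$, and let $N\ge N_0(m,C_0)$. Suppose $N$ equally loaded workers, making $T$ calls each, guarantee
$$\mathbb E[f(\hat x)-f^*]\le\frac{C_0\kappa\sigma^2}{\mu NT}\le\frac{\Delta}{10}$$
under Assumptions 1–2 with the Gaussian oracle. Then $R\ge c(m,C_0)\,\kappa$.

*Proof.* Apply Markov's inequality and Theorem 1 with $\epsilon$ equal to twice the guaranteed error. Then $W=2C_0$ and $T/S=2C_0\kappa/N$. For large $N$, the second term on the left of (7) is at most half of the right side. ∎

**Remark 1.** For large $T$, the method of Yu & Jin (2019) with exponentially growing batches attains this error in $O(\kappa\log T)$ rounds. Some restriction on $m$ is necessary in Theorem 1, since Ou & Wang (2026) remove the factor $\kappa$ from the stochastic term of the sample complexity when $m\le3$. We have not optimized the threshold $18$.

## 3. General Non-Convex Objectives

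We now drop Assumption 2 and seek an *$\epsilon$-stationary point*, meaning $\|\nabla f(\hat x)\|\le\epsilon$. In this section
$$D=\frac{L\Delta}{\epsilon^2},\qquad S=\frac{\sigma^2}{\epsilon^2}.$$
For $D,S\ge1$, PSGD uses $O(D)$ rounds and $O(DS)$ calls.

**Theorem 2.** Fix $m\ge18$. Suppose that, with the Gaussian oracle, a protocol finds an $\epsilon$-stationary point with probability at least $1/2$ for every $f$ on $\mathbb R^m$ satisfying Assumption 1. Then (7) holds with $W=\max\{1,Q/(DS)\}$ and $A=W^{1/(m-17)}$.

*Proof.* Use (8) with $\lambda=2\epsilon/\sqrt{\mu_0}$ and $D'=L\Delta/(2L_0\lambda^2)$. The initial gap is $\Delta$. An $\epsilon$-stationary point of $\hat f$ gives $\|\nabla f\|^2\le\mu_0/4$, and hence $f\le D'/8$ by Lemma 2. Conclude as in Theorem 1. ∎

**Corollary 2.** Fix $m\ge18$ and $C_0\ge1$, and let $N\ge N_0(m,C_0)$. Suppose $N$ equally loaded workers, making $T$ calls each, guarantee
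$$\mathbb E\|\nabla f(\hat x)\|^2\le C_0\sigma\sqrt{L\Delta/(NT)}$$
under Assumption 1 with the Gaussian oracle. Then
$$R\ge c(m,C_0)\,\sqrt{L\Delta NT}/\sigma .$$

*Proof.* Take $\epsilon^2$ to be twice the guaranteed error. Then $W=4C_0^2$ and $T/S=4C_0^2D/N$. Apply Markov's inequality and Theorem 2. ∎

This order is exact whenever it lies between $1$ and $T$. Indeed, PSGD with step size $1/L$ and $R$ equal batches has error at most $2L\Delta/R+\sigma^2R/(NT)$ at a random iterate.

The next theorem shows that the dependence on $W$ in Theorem 2 is also nearly exact. Here $\tilde O$ hides constants and powers of $\log(2D)$ that depend only on $m$.

**Theorem 3.** Let $m\ge1$, $S\ge1$ and $1\le A\le\sqrt D$. Under Assumption 1, Algorithm 2 below finds an $\epsilon$-stationary point with probability at least $2/3$, using
$$R=\tilde O\Big(\frac{D}{A^3}+\frac{\sqrt D}{A}\Big),\qquad Q=\tilde O(A^{m+6}DS).$$
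All queries of a round are fixed at its start, so $N$ workers need parallel time $T\le R+Q/N$.

A grid of $A^m$ points with spacing $A$ can find a decrease of order $A^2$ in one round. To reach $A^3$ we combine two searches. The first is branch and bound (as in Munos, 2011), which is cheap when the nearby sublevel sets have small volume. The second is random sampling (as in Aldous, 1983), which hits those sets from far away when their volume is large. Brânzei & Li (2022) study a related trade-off for local search on grids. As in Ou & Wang (2026), we obtain function values from line integrals of stochastic gradients.

Rescale so that $L=\epsilon=1$. Let $\ell=\log_2(2D)$ and $\eta=1/(C_1\ell)$, where $C_1=C_1(m)$ is large. Replace $A$ by $\max\{A,2\sqrt{m/\eta}\}$, which changes the bounds only by logarithmic factors. Put
$$\square(x,r)=x+[-r,r]^m,\qquad \Gamma(\delta)=\frac{\delta}{\eta}\log_2\frac{2\delta}{\eta}\quad(\delta\ge\eta).$$
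The algorithm keeps a point $x$ and a 2-smooth objective $\varphi$, equal to $f$ plus known quadratics. The *drop* at $p$ is $\delta(p)=\varphi(x)-\varphi(p)$. To *evaluate* $p$ is to compute an estimate $\tilde\delta(p)\in[\delta(p)-\eta,\ \delta(p)]$.

**Algorithm 1: Zoom$(x,r)$**

1. Start with the single cell $\square(x,r)$, of side $a=2r$.
2. Evaluate the vertices of all current cells.
3. If $ma^2\le\eta r$, return "complete".
4. Keep the cells that have a vertex with $\tilde\delta\ge-ma^2-\eta$. If more than $A^m$ are kept, return "abort at side $a$".
5. Split each kept cell into $2^m$ cells, halve $a$, and go to line 2.

**Algorithm 2: Zoom and Sample**

Set $x=0$, $\varphi=f$ and $X=\mathbb R^m$. Let $P$ be the largest power of two not exceeding $\min\{A^3,A\sqrt D\}$. Repeat the following step.

1. Run Zoom$(x,r)$ for $r=1,2,4,\dots,P$.
2. For each power of two $a\in[\eta A/(2m),\,2P/A]$, evaluate $\lceil C\ell\,(\Gamma(A^2a)/(Aa))^m\rceil$ uniform points of $\square(x,\Gamma(A^2a))$.
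3. Let $r$ be the largest radius whose zoom completed.
4. If that zoom found $\tilde\delta\ge\eta r$, move to the evaluated $p\in X$ with the largest $\tilde\delta(p)$, subject to $\tilde\delta(p)\ge\eta$ and $\|p-x\|_\infty\le\Gamma(\tilde\delta(p))$.
5. Otherwise, if $r<4$, return $x$.
6. Otherwise, begin a new *stage*: add $(12\eta/r)\|\cdot-x\|^2$ to $\varphi$, and set $X=\square(x,r)$ and $P=r/4$.

*Proof of Theorem 3.* Assume for now that all evaluations are accurate.

**Zooms.** Every point $p$ of a cell of side $a$ is a convex combination of its vertices. By smoothness, some vertex has value at most $\varphi(p)+ma^2$. So a cell containing the minimizer of $\varphi$ over $\square(x,r)$ is always kept. If a completed zoom finds no $\tilde\delta\ge\eta r$, it follows that
$$\delta<3\eta r\quad\text{on }\square(x,r). \tag{9}$$
An abort at side $a$ requires $ma^2>\eta r$ and $a<2r/A$. Since $A^2\ge4m/\eta$, the zoom of radius $1$ always completes. Also $\Gamma(\eta r)\ge r$, so a move in line 4 has drop at least $\eta r$.

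**Correctness.** After line 6, inequality (9) and the added quadratic keep all later iterates within $\ell_\infty$-distance $r/2$ of the center of $X$. Hence $\square(x,2P)\subseteq X$ at all times.

There are $O(\ell)$ stages. The added quadratics have total curvature at most $8\eta\le1$. At the output, each has gradient norm at most $24\eta\sqrt m$, so together they contribute at most $1/2$.

At termination, $\delta<6\eta<1/16$ on $\square(x,1)$. If $\|\nabla\varphi(x)\|>1/2$, a step of length $1/4$ would give a drop above $1/16$. Thus $\|\nabla f(x)\|\le1$.

**Types of moves.** Moves with $r=P$ number at most $D/(\eta P)$ in the first stage, and at most $12$ in each later stage by (9). This is within the claimed bound.

At any other move, Zoom$(x,2r)$ aborted at some side $a$. Call the move *type $a$*. We have $ma^2>2\eta r$ and $a<4r/A$. So $a$ lies in the range of line 2, and the drop is at least $\eta Aa/4$.

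The aborted zoom found at least $(A/2)^m$ distinct vertices with value at most $\varphi(x)+ma^2+\eta$. At each, take a half-ball of radius $a/2$ on which the linear term of $\varphi$ is nonpositive. These are disjoint, and their union $Z\subseteq X$ satisfies
$$\operatorname{vol}Z\ge c_1(Aa)^m,\qquad \varphi(p)\le\varphi(x)+3ma^2,\qquad\|p-x\|_\infty\le\frac{2ma^2}{\eta}\quad(p\in Z), \tag{10}$$
where $c_1=c_1(m)>0$.

**What sampling guarantees.** At an iterate $x'$, and for each $a$ in line 2, consider the sets
$$V_s=\{p\in X\cap\square(x',\Gamma(A^2a)):\ \delta(p)\ge s,\ \ \|p-x'\|_\infty\le\Gamma(\delta(p)-\eta)\},\qquad s\ge2\eta.$$
They are nested, and they are determined before the sample is drawn. Among those of volume at least $c_1(Aa)^m$, if any, there is a smallest. The sample hits it, and hence all of them, except with probability $(2D)^{-C}$. Assume that this always happens.

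**Counting moves of type $a$.** Fix a stage and an interval of values of $\varphi$ of length $A^2a$. Let $x'$ be the first iterate with value in this interval. Let $x$ be the last such iterate from which a type-$a$ move is made. Let $\delta_1,\dots,\delta_k$ be the drops from $x'$ to $x$, and put
$$\bar\delta=\sum_i\delta_i\le A^2a,\qquad \delta_{\rm rest}=\bar\delta-\max_i\delta_i.$$
We claim that $\delta_{\rm rest}\le C\ell a^2$. Suppose not.

Every drop other than a largest one is at most $\bar\delta/2$, so $\sum_i\Gamma(\delta_i)\le\Gamma(\bar\delta)-\delta_{\rm rest}/\eta$. Also $\Gamma'\le C\ell/\eta$ on $[\eta,A^2a]$. For $p\in Z$, (10) therefore gives
$$\|p-x'\|_\infty\le\Gamma(\bar\delta)-\frac{\delta_{\rm rest}}{\eta}+\frac{2ma^2}{\eta}\le\Gamma(\bar\delta-4ma^2).$$
The drop of $p$ from $x'$ is at least $s=\bar\delta-3ma^2$, and $\eta\le ma^2$. Hence $Z\subseteq V_s$, and the sample at $x'$ contained a point of $V_s$. Line 4 then chose a move with $\delta_1\ge\bar\delta-4ma^2$. This gives $\delta_{\rm rest}\le4ma^2$, a contradiction.

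So the interval contains at most $2+C\ell a^2/(\eta Aa)=\tilde O(a/A)$ moves of type $a$. The total drop is at most $D$, so a stage needs at most $1+D/(A^2a)$ intervals. Since $a\le2P/A\le2\sqrt D$, each stage has $\tilde O(\sqrt D/A+D/A^3)$ moves of type $a$.

There are $O(\ell)$ types and $O(\ell)$ stages, and each step takes $O(\ell)$ rounds. This proves the bound on $R$.

**Cost of evaluations.** Each step evaluates $\tilde O(A^m)$ points, all within distance $\rho=\tilde O(A^4)$ of $x$. To evaluate $p$, average $\langle g,x-p\rangle$ over stochastic gradients $g$ taken at $k$ equally spaced points of the segment. This estimates $f(x)-f(p)$ with bias at most $\rho^2/k$ and variance at most $\rho^2S/k$.

With $k=\lceil C\rho^2S/\eta^2\rceil$, the error is at most $\eta/2$ with probability at least $3/4$. Take the median of $C\ell$ copies, add the known quadratic terms, and subtract $\eta/2$. This costs $\tilde O(A^8S)$ calls in one round. Since $A\le\sqrt D$,
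$$Q=\tilde O\big((D/A^3+\sqrt D/A)\,A^{m+8}S\big)=\tilde O(A^{m+6}DS).$$
Halt the algorithm if it exceeds the bound on the number of steps. A union bound over all evaluations and samples completes the proof. ∎

**Remark 2.** Let $m\ge18$, $S\ge1$ and $1\le W\le D^{(m+6)/2}$. By Theorem 2, every successful protocol with $Q\le WDS$ and $T\le R+cDS/W^{8/(m-17)}$ has
$$R\ge c\Big(\frac{D}{W^{3/(m-17)}}+\frac{\sqrt D}{W^{1/(m-17)}}\Big).$$
With enough workers, Theorem 3 achieves $Q=\tilde O(WDS)$ and
$$T=R=\tilde O\Big(\frac{D}{W^{3/(m+6)}}+\frac{\sqrt D}{W^{1/(m+6)}}\Big).$$
Some condition on $T$ is unavoidable, because a single worker succeeds with $R=1$ and $T=O(DS)$.

## 4. Conclusion

In every fixed dimension $m\ge18$, with single-use samples and more than a constant number of workers, linear speedup requires $\Omega(\sqrt{NT})$ rounds in general and $\Omega(\kappa)$ rounds under the P-L condition. Extra computation does reduce communication, at an exponent that we determine up to $O(1/m^2)$. Our constants depend on $m$, and Algorithm 2 is meant to establish this exponent rather than to be run on large models. We have not determined the smallest dimension for the lower bounds, the exact exponent for each $m$, or the logarithmic factor in the P-L case.

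## 5. Supplement

### 5.1 Basic facts

A protocol can be run on any vector field $g$, with replies $g(x_i)+\xi_i$ where $\xi_i\sim\mathcal N(0,SI)$. Write $P_g(V)$ for the likelihood of a transcript $V$, and $P_f$ for $P_{\nabla f}$. In a run on $\nabla f$, with $v_i=\nabla f(x_i)-g(x_i)$,
$$\log\frac{P_f(V)}{P_g(V)}=\sum_{i\in V}\Big(\frac{\langle v_i,\xi_i\rangle}{S}+\frac{\|v_i\|^2}{2S}\Big). \tag{11}$$

**Fact 1.** Suppose a run is stopped so that $\sum\|v_i\|^2\le2\cdot10^{-4}S$ over the answered queries. Then the stopped runs on $\nabla f$ and on $g$ are within $0.01$ in total variation. In the run on $\nabla f$, the likelihood ratio stays below $3$ except with probability $0.001$.

This follows from (11) by the inequalities of Pinsker and Doob.

**Fact 2.** A nonnegative martingale of mean $1$ ever exceeds $s$ with probability at most $1/s$. Consequently, a martingale started at $0$, with conditionally Gaussian increments of total variance at most $1$, ever exceeds $s$ in absolute value with probability at most $2e^{-s^2/2}$.

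### 5.2 Proof of Lemma 3

Fix the protocol's random seed so that it still succeeds with probability at least $1/2$. We first treat $D\ge400A^4$.

**Deletions.** We compare $\nabla f$ with fields obtained by deleting pieces of (4) over a range of times. Deleting the tube replaces $\psi$ by $3/2$. Deleting a strand replaces its factor by $1$. Deleting a block removes its well and those of its sub-blocks. At each point, the new field is the gradient of the formula in force there. It need not be continuous.

The proof of Lemma 1(a) applies to these formulas. By (6), every such field $g$, including $\nabla f$, satisfies
$$\|g-\nabla\Phi\|\le C\sqrt{h_k} \tag{12}$$
on the floor of an undeleted level-$k$ block with $k\ge2$. For $k=\Lambda$ it holds on $\{\|z\|\le D\}$.

For a level-1 block $b$, call the level-2 move that follows it the *exit move*. Let $J$ be the half-open time interval covering $b$ and its exit move. These intervals are disjoint for distinct blocks. The random choices inside $b$ affect $f$ only for $t\in J$.

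By (12), there is $G$ with $G^2=Ch_2=\Theta(A^5)$ and the following property. Changing the choices inside $b$, or deleting the tube or strands during $J$, changes the field by at most $G$.

**Phases.** Let $K=\lceil10^{-4}S/G^2\rceil$, so that
$$(K-1)G^2\le10^{-4}S\le KG^2.$$
Append one round with $K$ queries at $\hat x$. The total number of queries is then at most $Q'=3WDS$. Put $U=\lceil100Q'/n\rceil$. By (3),
$$U/K\le CWA^9. \tag{13}$$

Cut each round into sub-rounds in which every worker makes at most $K$ calls. List the queries of each sub-round worker by worker, and also cut the whole list after every $U$-th query. Call the resulting pieces *phases*. Their number is at most
$$R+1+T/K+n/100. \tag{14}$$
Each query is a function of its *view*. The view consists of all earlier phases and at most $K-1$ immediately preceding queries of the same worker in the current phase, together with their replies.

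**Target sets.** Fix $b$. Let $E$ and $E'$ be the sets where $\|y\|\le3w$ and $t$ lies in the first or second half of the exit move, respectively. For $1\le j\le A$, let $H_j$ be the union of two sets:

- the points with $\|y\|\le15\sqrt{h_1}$, from the start of inner move $j$ to the start of strand move $j$;
- the points with $\|y\|\le3w$, from the start of strand move $j$ to the midpoint of the exit move.

Then $H_1\supseteq\dots\supseteq H_A\supseteq E$. We will show that blocks are usually visited in order, and that $H_j$ and $H_{j+1}$ are usually found in different phases.

**Step 1: Blocks are visited in order.** Let $\tau$ be the start of the exit move. Obtain $g$ by deleting, for $t>\tau$, the tube and all blocks that start after $\tau$. This field depends only on choices made before the exit move.

For $t$ beyond the midpoint of the exit move, let $k\ge2$ be the highest level of a move whose midpoint lies in $[\tau,t]$. If $k<\Lambda$, then $t$ lies in the level-$k$ ancestor of $b$ or in the first half of the move after it. In particular, $t$ is $(k+1)$-deep. In every case, any deleted block containing $t$ has level at most $k-1$.

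Let $X_t$ be the ball of radius $Cr_{k-1}$ about $\gamma(t)$. If $k=2$ and $t$ lies in a level-1 block, also include the balls of radius $2w$ about its strands. By (2) and Lemma 1, $X_t$ covers the cross-sections of the tube and of all deleted wells. Its volume is at most $Cr_{k-1}^{m-1}$, because the strands contribute $O(A^{(m-1)/2}w^{m-1})$.

Define $\omega(x)=Ch_{k+1}\mathbf 1\{z\in X_t\}$ for these times, and $\omega=0$ earlier. By (12), we may choose the constants so that
$$\|\nabla f-g\|^2\le G^2\mathbf 1_E+\omega .$$
We may also ensure that $\omega\ge G^2$ on $E'$, on the set $H_1$ of every later block, and on $\{f<D/2\}$. The last set lies in the tube at times $t>D$.

Consider the offset of the last level-$k$ move whose midpoint is at most $t$. Given all other choices, it translates $X_t$ with a coefficient of at least $1/2$. So, conditionally on the choices before $\tau$,
$$\mathbb E\,\omega(x)\le q_b(t):=Ch_{k+1}(r_{k-1}/r_k)^{m-1}. \tag{15}$$
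Set $q_b=0$ at earlier times.

For fixed $t$ and $k$, at most $h_k/A^4$ blocks $b$ produce this value of $k$. The exponents of $A$ in $h_kh_{k+1}(r_{k-1}/r_k)^{m-1}$ are $12-m$ for $k=2$ and $14.2-m$ for $k=3$. For $k\ge4$ this product is $C4^kA^{(16.84-m)(6/5)^{k-4}}$. Therefore
$$\sum_bq_b(t)\le\bar q:=CA^{-4}A^{16.84-m}\qquad\text{for all }t.$$

Call $b$ *light* in a run if $\sum_iq_b(t_i)\le100Q'\bar q/n$ and at most $U$ queries have $t_i\in J$. In every run, at least $98\%$ of the blocks are light. Since $W\le A^{m-17}$,
$$100Q'\bar q/n\le CSA^{-0.16}. \tag{16}$$

Stop just before answering either the $K$-th query in $E$ or the query that brings $\sum\omega(x_i)$ to at least $10^{-4}S$, whichever comes first. Let $\mathcal O_b$ be the event that the second alternative occurs while $\sum q_b(t_i)$, including that query, is at most $100Q'\bar q/n$.

In the run on $g$, the queries are independent of the later choices. By (15), (16) and Markov's inequality, $\mathcal O_b$ then has probability at most $0.01$ for large $A_0$. Fact 1 gives
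$$\Pr(\mathcal O_b)\le0.02 \tag{17}$$
in the true run.

Call $b$ *good* if the protocol succeeds, $b$ is light, and $\mathcal O_b$ fails. On success, the appended queries alone bring $\sum\omega$ to $10^{-4}S$. So for a good block:

> (∗) There is a $K$-th query in $E$. Up to that query, fewer than $K$ queries lie in $E'$ or in the sets $H_1$ of later blocks.

**Step 2: One phase rarely finds two successive targets.** Fix $b$ and $j<A$. Call a query *early* if the preceding phases contain at most $2K-2$ queries in $H_j\cup E'$ and at most $U$ queries with $t\in J$. We prove that
$$\Pr(\text{at least }K\text{ early queries lie in }H_{j+1})\le0.05. \tag{18}$$

Define three fields.

- $g_1$ deletes the tube from the start of inner move $j$ to the end of $J$.
- $g_2$ also deletes strand $I$ from the start of strand move $j$.
- $g'$ is $g_1$ with $\theta_{Ij},\dots,\theta_{IA}$ replaced by independent copies.

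Resampling the tail of a hidden path follows Aaronson (2006). Both $g_1$ and $g_2$ agree with $\nabla f$ outside $H_j\cup E'$. Let $\bar P(V)$ be the average of $P_{g'}(V)$ over the copies.

*(i) The run on $g'$ rarely hits $H_{j+1}$.* The field $g'$ depends only on the choices outside $b$, the first $j-1$ inner offsets, and the resampled array of strand offsets. Condition on these. The remaining inner offsets, $I$, $\theta$ and the original $\theta_{Ij},\dots,\theta_{IA}$ are still independent and uniform.

At times in the first piece of $H_{j+1}$, the point $\gamma(t)$ has density at most $CA^{-3(m-1)}$. This comes from an inner offset, or from the pair $(I,\theta)$, since distinct strands occupy disjoint regions. At times in the second piece, $I$ and a strand offset give density at most
$$CA^{-(m-1)/2}A^{-3(m-1)}.$$
During a move we use an endpoint whose coefficient is at least $1/2$. The radii of the two pieces are $O(A^2)$ and $O(A^{5/2})$. Thus, for every $x$,
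$$\Pr(x\in H_{j+1}\mid g')\le CA^{-(m-1)}\mathbf 1\{t\in J\}. \tag{19}$$

*(ii) Early views have small likelihood ratio.* Split a view as $V=(V',V'')$, where $V'$ consists of the preceding phases.

Apply Fact 1 twice, stopping before the $(2K-1)$-th query in $H_j\cup E'$. Except with probability $0.002$, both $P_f/P_{g_1}$ and $P_f/P_{g_2}$ stay below $3$ until then.

Now consider the run on $g_1$, and condition on all choices except $\theta_{Ij},\dots,\theta_{IA}$. Its transcript has likelihood $\bar P$, and $g_2$ is fixed. So $P_{g_2}/\bar P$ is a nonnegative martingale of mean $1$, and it exceeds $1000$ with probability at most $0.001$. Change measure at the first such time. In the true run, this time occurs while $P_f/P_{g_1}\le3$ with probability at most $0.003$. Hence, except with probability $0.005$, every early query satisfies
$$P_f(V')/\bar P(V')\le3000.$$

Next, $\bar P(V''\mid V')$ is an average of $P_{g'}(V''\mid V')$ over the posterior of the copies given $V'$. Write $\bar g$ for the mean of $g'$ under this posterior. Jensen's inequality and (11) give
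$$\log\frac{P_f(V''\mid V')}{\bar P(V''\mid V')}\le\sum_{i\in V''}\frac{\langle\nabla f(x_i)-\bar g(x_i),\xi_i\rangle}{S}+\frac{(K-1)G^2}{2S}.$$
If $K=1$, the right side is zero. Otherwise $KG^2\le S$. In the global order of queries, the summands are conditionally Gaussian martingale differences, with variance at most $G^2/S$. They vanish unless $t_i\in J$.

Only the first $2U$ queries with $t_i\in J$ can belong to early views. Divide them into consecutive groups of $K$. By (13) there are at most $A^m$ groups. By Fact 2, all partial sums within all groups are at most $\frac14\log A$ in absolute value, except with probability
$$2A^me^{-(\log A)^2/32}\le0.01.$$
The sum over $V''$ meets at most two groups, so it is then at most $\frac34\log A$.

Combining the two factors, except with probability $0.02$ every early query satisfies
$$P_f(V)/\bar P(V)\le A. \tag{20}$$

*(iii) Change of measure.* In any run, at most $2U$ early queries have $t\in J$. Change measure separately for each view, using (20), and then apply (19). The expected number of early queries that lie in $H_{j+1}$ and satisfy (20) is at most
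$$A\cdot2U\cdot CA^{-(m-1)}\le CKWA^{11-m}\le CKA^{-6}.$$
Markov's inequality proves (18).

**Step 3: Counting phases.** Let $\rho_{b,j}$ be the phase containing the $K$-th query in the set $H_j$ of block $b$, or $\infty$ if there is none. If $b$ is good, then (∗) shows that these indices are finite and that
$$\rho_{b,1}\le\dots\le\rho_{b,A}\le\rho_{b',1}\qquad\text{for every later block }b'.$$
It also shows that every query in a phase up to $\rho_{b,j}$ is early for $(b,j)$. If the event in (18) fails as well, then $\rho_{b,j}<\rho_{b,j+1}$.

The pairs $(b,j)$ with both properties therefore have distinct values of $\rho_{b,j}$. By (17) and (18), their expected number is at least
$$n(A-1)\,(0.5-0.02-0.02-0.05)\ge n(A-1)/3.$$
Comparing with (14) and using (3) gives $R+T/K\ge cD/A^3$. Finally, $1/K\le C\min\{1,A^5/S\}$, and $D/A^3\ge\sqrt D/A$ in this regime. This proves (7).

**The case $D<400A^4$.** Use the simpler instance, which has $n_0=\lfloor\sqrt D/(5A)\rfloor\ge20$ moves. Take $G^2=CD$, $J=\mathbb R$ and $U=\lceil Q'\rceil$, and define $K$ and the phases as before. Then $U/K\le CWD^2\le CWA^8$, so (13) holds.

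Let $H_j$ be the set $\{\|y\|\le11\sqrt D\}$ from the start of move $j$ onward, and let $E'=\emptyset$. Let $g_1=g_2=g'$ delete the tube from the start of move $j$. At all times in $H_{j+1}$, the conditional density of $\gamma(t)$ is at most $C(A\sqrt D)^{-(m-1)}$. This gives (19), and Step 2 again yields (18).

On success, the $K$ appended queries lie in every $H_j$. So the expected number of distinct phases among the $K$-th hits of $H_1,\dots,H_{n_0}$ is at least $0.45(n_0-1)$. There are at most $R+1+T/K$ phases, so $R+T/K\ge c\sqrt D/A$. Here $G^2\le CA^5$ and $D/A^3\le20\sqrt D/A$, and (7) follows. ∎
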